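# Validity Does Not Compose: The Price of Hierarchy in Byzantine-Tolerant Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed minimum enclosing ball ($c$-MEB) validity requires a robust aggregate to lie within $c$ radii of the center of the smallest ball around the honest vectors. A single server achieves a constant $c$ under an honest majority in every dimension $d$. We show that this dimension independence is lost when updates pass through layers of untrusted aggregators. Suppose that each aggregator has $n$ children, at most $t$ of them Byzantine, and forwards $M\ge d$ bits. We prove that every deterministic protocol for sufficiently deep hierarchies satisfies
$$c^2\cdot\frac nt\cdot\log M=\Omega(d).$$
Each of the three factors can carry the dimension alone. With messages of polynomial length, the best factor is $\widetilde\Theta(1+\sqrt{dt/n})$, and it is attained by combining convex and box validity. With a constant fraction of faults, a constant factor requires $2^{\Theta(d)}$ bits per message. Randomized protocols also lose a polynomial factor. As a consequence, no validity condition on finite-precision vectors that is preserved under repeated aggregation can substantially improve on convex and box validity.

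## 1 Introduction

Federated learning combines high-dimensional updates from clients, some of which may be Byzantine. A *validity condition* restricts the result to a region determined by the honest updates. Two classical conditions depend on the dimension $d$ in different ways. Convex validity needs $n>(d+1)t$ clients to tolerate $t$ faults [3, 4]. Box validity only needs $n>2t$, but allows an error of $\sqrt d$ times the radius of the honest vectors.

Cambus, Melnyk, Milentijević and Schmid [1] introduced $c$-MEB validity to avoid both dependencies. They showed that a trusted server achieves $c<\sqrt2$ for $n>2t$, and that standard aggregation rules satisfy the condition with explicit factors. They also asked how it extends to decentralized learning. For complete networks, Milentijević and Schmid [2] have since obtained approximate agreement with constant $c$.

In a large system, however, no node sees all updates. Intermediate aggregators combine them and pass the results on [5]. Convex and box validity handle this automatically, because they *compose*: an aggregate of valid aggregates is valid. Relaxed MEB validity does not compose, since every layer may inflate the ball again.

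It is not clear that this inflation is necessary. An aggregator could attach an error estimate or a sample of the original updates, or it could forward any other summary. This work asks whether some protocol can carry a dimension-independent guarantee through many layers of aggregation. We show that this requires exponentially long messages, and we determine what is possible with shorter ones.

**Our contributions:**

1. **A trade-off between validity, resilience and communication.** In Section 4, we prove that every deterministic protocol satisfies $c^2\,(n/t)\log M=\Omega(d)$. We make no assumption on the content of the messages or on local computation. For constant $n/t$ and polynomial $M$, the bound already holds at depth $O(\log^2d)$.

2. **Matching algorithms.** In Section 5, we show that the bound on $c$ is tight up to a factor $O(\sqrt{\log d})$ for polynomial $M$, at every resilience. For constant $n/t$ and every $c\ge3$, the optimal message length satisfies $\log M=\Theta(d/c^2+\log d)$. The three extreme points, for depth $R$, are as follows.

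   | Rule at each aggregator | Factor $c$ | Resilience | Bits $M$ |
   |---|---|---|---|
   | Coordinate-wise median | $\sqrt d$ | $n>2t$ | $O(d\log d)$ |
   | Convex safe area, rounded | $2$ | $n>(d+1)t$ | $O(d\log(dR))$ |
   | Medians in a net of directions | $3$ | $n>2t$ | $2^{O(d)}$ |

3. **Limits of randomization.** In Section 6, we show that for fixed $n$, randomized protocols have $c=\Omega\big((\min\{d,R\}/\log M)^\alpha\big)$ for some $\alpha>0$.

4. **Limits of composable validity conditions.** In Section 7, we deduce that the trade-off applies to every composable validity condition, even in the single-server model.

## 2 Background and Related Work

**Validity conditions for vector aggregation.** The resilience of convex validity was determined by Mendes and Herlihy [3] and by Vaidya and Garg [4]. Xiang and Vaidya [6] showed that a fixed additive relaxation does not improve it. Nowak and Rybicki [7] related resilience in abstract convexity spaces to the Helly number. Such lower bounds exhibit candidate honest sets whose valid regions have no common point.

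For $c$-MEB validity, this argument cannot give more than a constant. If every $k$ balls of a finite family intersect, then all of them intersect after inflation by $\sqrt{k/(k-1)}$ [2]. Our proof shows that short messages force a protocol to pay an inflation of this kind over and over. To our knowledge, no lower bound on $c$ that is unbounded in $d$ and applies to arbitrary protocols was known.

**Aggregation over several hops.** The algorithms of [2] bound the drift of the ball by contracting the honest values in every round. This uses the fact that honest nodes have overlapping views, which fails in different branches of a hierarchy. For incomplete graphs, Vaidya [8] studied iterative agreement with convex validity, and Gaucher, Dieuleveut and Hendrikx [9] analyzed robust gossip. In these models, every node holds an input of its own. Our fault model is the locally bounded model of Koo [10].

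**Techniques.** The splitting argument in Lemma 4.2 is the one that Baker and Pixley [11] used for near-unanimity operations. Lemma 4.3 is Occam's razor [12]. Lemma 4.4 appears to be new. Its proof combines the representation of entropy by the energy of a drift, due to Föllmer (see [13]), with decoupling by a random bipartition [14]. Section 6 uses an information argument in the style of round elimination [15]. The algorithms in Section 5 are simple combinations of known rules.

## 3 Model

The network is a complete $n$-ary tree of depth $R$. The leaves are clients, and they have height $0$. Each client has an input in
$$X=\{-d^2,\dots,d^2\}^d,\qquad d\ge2,$$
so each coordinate has $O(\log d)$ bits. The inner nodes are aggregators and have no inputs. Every node except the root sends one $M$-bit message to its parent, and the root outputs a vector $y\in\mathbb R^d$. We assume $M\ge d$, as shorter messages can be padded.

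The root is honest, and each node has at most $t$ Byzantine children, where $1\le t<n/2$. A Byzantine node may send any message. Throughout, we write
$$k=\lceil n/t\rceil-1,\qquad\text{so that } k\ge2\text{ and } kt<n\le(k+1)t .$$

Nodes have distinct identifiers from $\mathbb N$. In a deterministic protocol, an honest node applies an arbitrary function to its input or to the messages it receives. This function may depend on the parameters and on the node's subtree, including its identifiers. The protocol must be correct for every assignment of identifiers.

**Definition 3.1 ($c$-MEB validity [1]).** Let $H$ be the set of inputs of the honest clients. Let $C^*$ and $r^*$ be the center and the radius of its minimum enclosing ball. For $c\ge1$, a protocol satisfies $c$-MEB validity if $\|y-C^*\|\le c\,r^*$ in every execution.

All vector norms are Euclidean, and $B(q,r)$ is the closed ball of radius $r$ around $q$. Since $C^*$ lies in the convex hull of $H$, a valid output satisfies
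$$H\subseteq B(q,r)\quad\Longrightarrow\quad\|y-q\|\le(c+1)r.\tag{1}$$

**Probabilistic tools.** Let $\gamma_{z,\tau}$ be the Gaussian measure $N(z,\tau^2I_d)$, and let $\gamma=\gamma_{0,1}$. Let $\Psi(a)=\Pr[N(0,1)>a]$. We have $\Psi(a+b)\le e^{-ab}\Psi(a)$ for $a,b\ge0$, and $e^{-a^2}\le\Psi(a)\le e^{-a^2/2}$ for $a\ge2$. Besides Itô's formula, Girsanov's theorem and Pinsker's inequality, we use the following results.

- *Gaussian isoperimetry* [16]. If $\gamma_{z,\tau}(A)\ge1-\Psi(a)$ with $a\in\mathbb R$, then the closed $\tau b$-neighborhood of $A$ has measure at least $1-\Psi(a+b)$.
- *Strassen's theorem* [17]. Let $A^\rho$ be the closed $\rho$-neighborhood of $A$. If probability measures $\mu,\nu$ on $\mathbb R^d$ satisfy $\mu(A)\le\nu(A^\rho)+\varepsilon$ for all closed $A$, then they have a coupling $(g,b)$ with $\Pr[\|g-b\|>\rho]\le\varepsilon$.
- *Gaussian matrices* [18]. A matrix with at most $k$ rows, at most $k$ columns and independent $N(0,1)$ entries has operator norm above $2\sqrt k+x$ with probability at most $e^{-x^2/2}$.
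- *The entropy inequality.* $\mathbb E_{\mathbb Q}[Y]\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln\mathbb E_{\mathbb P}[e^Y]$.

## 4 Necessary conditions for hierarchical MEB validity

In this section, we prove the main lower bound. The idea is to track the centers $q$ for which a given message could have come from honest inputs in $B(q,r)$. If this set contains most of a Gaussian cloud, then a few layers higher some message does the same for a slightly wider cloud. The radius $r$ grows much more slowly than the cloud, which eventually contradicts (1).

Fix a deterministic protocol that satisfies $c$-MEB validity. For a non-root node $v$ and a message $\pi$ that it can send when honest, define
$$f_{v,\pi}(q)=\min\ \max_{x\in H_v}\|x-q\| .$$
The minimum ranges over the executions in the subtree of $v$ in which $v$ is honest and sends $\pi$. The set $H_v\ne\emptyset$ consists of the honest inputs in that subtree. The function $f_{v,\pi}$ is $1$-Lipschitz. The *profile* of $v$ is the set of these at most $2^M$ functions.

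We may assume that all nodes of height $\ell<R$ have the same profile $\mathcal P_\ell$. To see this, note that only finitely many profiles exist, since $X$ is finite. Reserve an infinite pool of identifiers for each height. Infinitely many leaves share a profile. Given infinitely many disjoint trees of height $\ell$ with matching profiles, group them into $n$-tuples and put a new node above each tuple. Infinitely many of the new nodes again share a profile, and we continue with those.

All heights in the following lemmas are assumed to be below $R$.

**Definition 4.1 (Plausible set).** A set $S\subseteq\mathbb R^d$ is *$(\ell,r)$-plausible* if some $f\in\mathcal P_\ell$ satisfies $f\le r$ on $S$.

**Lemma 4.2.**

1. *An $(\ell,r)$-plausible set is $(\ell+1,r)$-plausible.*
2. *Let $S$ be finite and nonempty. If all its subsets of size at most $k$ are $(\ell,r)$-plausible, then $S$ is $(\ell+\lceil3k\ln|S|\rceil,r)$-plausible.*
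3. *An $(\ell,r)$-plausible set lies in a ball of radius $(c+1)r$.*

*Proof.* Let $S_0,\dots,S_k$ be disjoint subsets of $S$ such that every $S\setminus S_i$ is $(\ell,r)$-plausible. We claim that $S$ is $(\ell+1,r)$-plausible.

Split the children of a node $v$ of height $\ell+1$ into $k+1$ groups of size at most $t$. Let each child in group $i$ send a message whose function is at most $r$ on $S\setminus S_i$, and let $\pi$ be the resulting message of $v$. Fix $q\in S$. If $q\in S_i$, make group $i$ Byzantine and keep its messages. Every other child can send its message honestly, with all honest inputs below it in $B(q,r)$. Let all nodes below the Byzantine children be honest, and give the clients among them a copy of one of these inputs. This execution shows $f_{v,\pi}(q)\le r$, which proves the claim.

Part 1 is the case in which all $S_i$ are empty. For part 2, split a set with more than $k$ elements into $k+1$ parts of nearly equal size. Each part has at least $|S|/(3k)$ elements, so $|S\setminus S_i|\le e^{-1/(3k)}|S|$. After $\lceil3k\ln|S|\rceil$ rounds of splitting, all sets have size at most $k$. The claim and part 1 then give the statement.

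For part 3, we may assume $\ell=R-1$. Let every child of the root send a message whose function is at most $r$ on the set. By (1), the output is within $(c+1)r$ of every point of the set. ∎

The message length enters the proof only through the next lemma.

**Lemma 4.3.** *Let $\mu$ be a probability measure, and let $m\ge(M+2)/\varepsilon$. With probability at least $3/4$, a sample of $m$ independent points from $\mu$ meets every set $\{f>r\}$ with $f\in\mathcal P_\ell$ and $\mu(f>r)\ge\varepsilon$.*

*Proof.* The failure probability is at most $2^Me^{-\varepsilon m}\le1/4$. ∎

Next, we consider $k$ independent random sets, each of which nearly fills its own Gaussian measure. In high dimension, these measures are almost mutually singular. We show that the sets nevertheless intersect, except with probability $\eta^k$. The exponent $k$ is what makes the final trade-off linear in $n/t$. From now on, let
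$$\sigma=10^{-4}/k .$$

**Lemma 4.4 (Intersection lemma).** *Let $0<\eta\le k^{-4}$. Let $(b_1,G_1),\dots,(b_k,G_k)$ be independent pairs, where $b_i\sim\gamma$ and $G_i\subseteq\mathbb R^d$ is a random set with jointly measurable indicator. Suppose that, almost surely,*
$$\gamma_{\sigma b_i,\sqrt\sigma}(G_i)\ge1-\eta\qquad\text{for all }i.$$
*Then every event $\mathcal E$ on which $G_1\cap\dots\cap G_k=\emptyset$ has probability at most $\eta^k$.*

*Proof.* Assume $\mathbb P(\mathcal E)>0$. Put $K=\ln(1/\mathbb P(\mathcal E))$, $\Lambda=\ln(1/\eta)$ and $\theta=\sqrt{2\Lambda}$. We must show $K\ge k\Lambda$. We steer a random path towards all $k$ sets at once, and show that it can only fail if conditioning on $\mathcal E$ costs much entropy.

*Step 1: the path.* Let $W$ be a standard Brownian motion in $\mathbb R^d$, independent of the pairs and of $\mathcal E$, all of which are known at time $0$. Put $T=1/(k-1)$. Let $V$ be the Brownian bridge given by $V_0=0$ and $dV_s=-\frac{V_s}{T-s}\,ds+dW_s$. Each coordinate of $V_s$ has variance $s(T-s)/T$. For $0\le s<\sigma$, define
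$$Z_s=s\sum_jb_j+V_s,\qquad u_j=u_j(s)=b_j-\frac{T}{T-s}V_s .$$
Since $(k-1)T=1$, we have for every $i$
$$dZ_s-b_i\,ds=\sum_{j\ne i}u_j\,ds+dW_s.\tag{2}$$
In each coordinate, $\operatorname{Cov}(u_j,Z_s)=0$ and $\operatorname{Cov}(u_i,u_j)=\mathbf 1_{i=j}+sT/(T-s)$. The latter $k\times k$ matrix has norm at most $2$.

Fix $I\subseteq[k]$. The vectors $(u_j)_{j\notin I}$ and $Z_s-s\sum_{i\in I}b_i$ are jointly Gaussian and uncorrelated. Both are functions of $V_s$ and $(b_j)_{j\notin I}$. Therefore,
$$(u_j)_{j\notin I}\ \text{ is independent of }\ \big(Z_s,(b_i,G_i)_{i\in I}\big).\tag{3}$$

*Step 2: the potential.* With $\xi\sim\gamma$, let
$$F_i(s,z)=\eta+\Pr_\xi\big[z+(\sigma-s)b_i+\sqrt{\sigma-s}\,\xi\notin G_i\big],\qquad\Phi_s=\ln\sum_iF_i(s,Z_s).$$
By assumption, $\Phi_0\le\ln(2k\eta)\le-\Lambda/2$.

On $\mathcal E$, the complements of the sets $G_i$ cover $\mathbb R^d$. Removing the shift $(\sigma-s)b_i$ changes $F_i$ by at most $\sqrt{\sigma-s}\,\|b_i\|$. Hence, on $\mathcal E$,
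$$\Phi_s\ge\ln\max\Big\{k\eta,\ 1-\sqrt{\sigma-s}\sum_i\|b_i\|\Big\}.\tag{4}$$

For a unit vector $e$ and any event $A$, we have $\mathbb E[\langle e,\xi\rangle\mathbf 1_A]\le\theta\Pr[A]+\exp(-\theta^2/2)\le\theta(\Pr[A]+\eta)$. Differentiating the Gaussian density thus gives $\|\nabla F_i\|\le\theta F_i/\sqrt{\sigma-s}$. Define
$$w_i=\frac{\nabla F_i(s,Z_s)}{\sum_jF_j(s,Z_s)},\qquad w=\sum_iw_i,\qquad\rho=\sum_i\|w_i\|\le\frac{\theta}{\sqrt{\sigma-s}}.$$
The function $F_i$ is smooth for $s<\sigma$ and solves $\partial_sF_i+\langle b_i,\nabla F_i\rangle+\frac12\Delta F_i=0$. By Itô's formula and (2),
$$d\Phi_s=\big(Y-\tfrac12\|w\|^2\big)ds+\langle w,dW_s\rangle,\qquad Y=\sum_{i\ne j}\langle w_i,u_j\rangle.\tag{5}$$

*Step 3: bounding $Y$.* For $I\subseteq[k]$, let $\Pi_I$ be the orthogonal projection onto the span of $\{\nabla F_i(s,Z_s):i\in I\}$. Let $N_{s,I}$ be the operator norm of the matrix with columns $\Pi_Iu_j$, $j\notin I$, and let $N_s=\max_IN_{s,I}$.

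Condition on $Z_s$ and on the pairs with index in $I$. This fixes $\Pi_I$, whose rank is at most $k$. By (3), in an orthonormal basis of its range, the matrix has independent centered Gaussian rows with covariance of norm at most $2$. Thus $N_{s,I}\le\sqrt2\,(2\sqrt k+\zeta)$ for some $\zeta\ge0$ with $\Pr[\zeta>x]\le e^{-x^2/2}$. Since $N_{s,I}^2\le16k+4\zeta^2$ and $\mathbb E\,e^{\zeta^2/4}\le2$, we obtain
$$\mathbb E_{\mathbb P}\,e^{N_s^2/16}\le2^k\cdot2e^k\le e^{3k}.\tag{6}$$

We claim that, pointwise,
$$Y\le\sqrt3\,N_s\big(\sqrt k\,\|w\|+\rho\big).\tag{7}$$
This is clear if $\rho=0$. Otherwise, put each $j$ into a set $J$ independently with probability $p_j=1/(2+k\|w_j\|/\rho)$, and let $I=[k]\setminus J$. Put $\widehat w=\sum_{i\in I}w_i/(1-p_i)$, which lies in the range of $\Pi_I$. Taking expectations over $J$ only,
$$Y=\mathbb E\Big\langle\widehat w,\sum_{j\in J}\frac{u_j}{p_j}\Big\rangle\le N_s\,\big(\mathbb E\|\widehat w\|^2\big)^{1/2}\Big(\mathbb E\sum_{j\in J}p_j^{-2}\Big)^{1/2}.$$
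The last expectation equals $\sum_j1/p_j=3k$. Moreover,
$$\mathbb E\|\widehat w\|^2=\|w\|^2+\sum_i\frac{p_i}{1-p_i}\|w_i\|^2\le\|w\|^2+\frac{\rho^2}{k}.$$
This proves (7).

*Step 4: steering.* Fix $s_1<\sigma$, so that $w$ is bounded on $[0,s_1]$. Define a probability measure $\mathbb Q$ by
$$\frac{d\mathbb Q}{d\mathbb P}=\frac{\mathbf 1_{\mathcal E}}{\mathbb P(\mathcal E)}\exp\Big(-k\int_0^{s_1}\langle w,dW_s\rangle-\frac{k^2}2\int_0^{s_1}\|w\|^2ds\Big).$$
Under $\mathbb Q$, the pairs have their conditional law given $\mathcal E$. By Girsanov's theorem, $W$ has drift $-kw$, and
$$\mathrm{KL}(\mathbb Q\|\mathbb P)=K+\frac{k\beta}2,\qquad\text{where }\beta=k\,\mathbb E_{\mathbb Q}\int_0^{s_1}\|w\|^2ds .$$
The entropy inequality and (6) give $\mathbb E_{\mathbb Q}N_s^2\le D/\sigma$, where
$$D=16\sigma\Big(K+\frac{k\beta}2+3k\Big)=0.0016\Big(\frac Kk+\frac\beta2+3\Big).$$
By (5) and (7), the drift of $\Phi$ under $\mathbb Q$ is at most
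$$Y-k\|w\|^2\le\frac32N_s^2-\frac k2\|w\|^2+\frac{\sqrt3\,\theta N_s}{\sqrt{\sigma-s}}.$$
We integrate over $[0,s_1]$ and use $2\theta\sqrt{3D}\le\Lambda/4+24D$. This yields
$$\mathbb E_{\mathbb Q}\Phi_{s_1}\le-\frac\Lambda2+\frac32D-\frac\beta2+2\theta\sqrt{3D}\le-\frac\Lambda4+26D-\frac\beta2\le-\frac\Lambda4+\frac1{20}\Big(\frac Kk+3\Big).$$
As $s_1\to\sigma$, the expectation of the right side of (4) given $\mathcal E$ tends to $0$ by bounded convergence. Hence $K/k\ge5\Lambda-3\ge\Lambda$. ∎

We can now widen the Gaussian cloud. Put
$$\lambda=\ln M,\qquad a=\sqrt{k\lambda},\qquad\delta=\Psi(a).$$
We say that $P(\ell,r,\tau,L)$ holds if, for every $z\in[-L,L]^d$, some $f\in\mathcal P_\ell$ satisfies $\gamma_{z,\tau}(f>r)\le\delta$.

**Lemma 4.5.** *Let $d$ exceed a sufficiently large absolute constant, and let $k\le d$. There is an $h=O(k^2\lambda)$ such that*
$$P(\ell,r,\tau,L)\ \Longrightarrow\ P\Big(\ell+h,\ \ r+\frac{10\tau\lambda}a,\ \ \tau\sqrt{1+\sigma},\ \ L-\tau\sqrt\lambda\Big).$$

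*Proof.* Write $r',\tau',L'$ for the new parameters, and fix $z_0\in[-L',L']^d$. Note that $M^{-k}\le\delta\le M^{-k/2}$. For $z\in[-L,L]^d$, let $f_z$ be the first function in a fixed ordering of $\mathcal P_\ell$ with $\gamma_{z,\tau}(f_z>r)\le\delta$. Since $f_z$ is $1$-Lipschitz, isoperimetry gives
$$\gamma_{z,\tau}(f_z>r')\le\Psi(a+10\lambda/a)\le\delta M^{-10}.\tag{8}$$
We identify $g\in\mathbb R^d$ with the point $q(g)=z_0+\tau'g$ when we evaluate profile functions or speak of plausibility.

*Step 1: most points are served by most nearby centers.* Put $z(Z)=z_0+\tau'Z/(1+\sigma)$ and
$$G(g)=\big\{Z\in\mathbb R^d:\ z(Z)\in[-L,L]^d\text{ and }f_{z(Z)}(q(g))\le r'\big\}.$$
If $G(g_1),\dots,G(g_k)$ have a common point, then $\{g_1,\dots,g_k\}$ is $(\ell,r')$-plausible.

Draw $g\sim\gamma$ and then $Z\sim\gamma_{\sigma g,\sqrt\sigma}$. Given $Z$, the vector $g$ is Gaussian with mean $Z/(1+\sigma)$ and covariance $I_d/(1+\sigma)$. Thus $q(g)$ has conditional law $\gamma_{z(Z),\tau}$. The coordinates of $z(Z)-z_0$ have variance $\sigma\tau^2$, so $z(Z)$ leaves $[-L,L]^d$ with probability at most $2de^{-\lambda/(2\sigma)}\le\delta M^{-10}$. Together with (8), this gives $\Pr[Z\notin G(g)]\le2\delta M^{-10}$.

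Call $g$ *good* if $\gamma_{\sigma g,\sqrt\sigma}(G(g))\ge1-M^{-9}$. By Markov's inequality, the good points have measure at least $1-\delta/4$.

*Step 2: removing implausible tuples.* Let $m=2k(M+2)\le M^3$ and $\ell_1=\ell+\lceil3k\ln m\rceil$. Partition the good points into finitely many cells, according to which functions in $\mathcal P_{\ell_1}$ exceed $r'$.

Suppose that at most $k$ cells of positive remaining measure have representatives that form a set that is not $(\ell_1,r')$-plausible. Then remove pieces of equal measure from these cells, so that one of them is exhausted. Repeat this as long as possible. Let $U$ be the removed set, and let $U'$ be the union of the remaining cells of positive measure. By construction:

- every $f\in\mathcal P_{\ell_1}$ exceeds $r'$ on at least a $1/k$ fraction of $U$;
- every set of at most $k$ points of $U'$ is $(\ell_1,r')$-plausible.

*Step 3: little is removed.* We claim that $\gamma(U)\le\delta/4$. Suppose not, and let $\mu$ be $\gamma$ conditioned on $U$.

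If $\mu(A)\ge1/(2k)$, then $\gamma(A)\ge\delta/(8k)\ge\Psi(2a)$. By isoperimetry, $\gamma(A^{3a})\ge1-\delta\ge1-1/(2k)$. Hence $\mu(A)\le\gamma(A^{3a})+1/(2k)$ for every closed set $A$. Strassen's theorem gives a coupling of $g\sim\mu$ and $b\sim\gamma$ with $\|g-b\|\le3a$, except with probability $1/(2k)$. Call a pair that satisfies this inequality *close*.

Take $k$ independent copies $(g_i,b_i)$. Let $\mathcal E$ be the event that all of them are close and that $\{g_1,\dots,g_k\}$ is not $(\ell,r')$-plausible. We bound its probability from both sides.

For the lower bound, let $\mu'$ be the law of $g$ given that the pair is close. Every $f\in\mathcal P_{\ell_1}$ has $\mu'(f>r')\ge1/(2k)$. By Lemma 4.3, a sample of $m$ points from $\mu'$ is not $(\ell_1,r')$-plausible with probability at least $3/4$. By Lemma 4.2, some $k$ of its entries then form a set that is not $(\ell,r')$-plausible. There are at most $m^k$ choices of these entries, so
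$$\Pr[\mathcal E]\ge\Big(1-\frac1{2k}\Big)^k\cdot\frac34\,m^{-k}>M^{-4k}.$$

For the upper bound, let $G_i=G(g_i)$ if the $i$-th pair is close, and let $G_i=\mathbb R^d$ otherwise. The density of $\gamma_{\sigma b_i,\sqrt\sigma}$ with respect to $\gamma_{\sigma g_i,\sqrt\sigma}$ has second moment $e^{\sigma\|b_i-g_i\|^2}$. For a close pair, this is at most $e^{9\sigma a^2}\le M$. Since $g_i$ is good, the Cauchy–Schwarz inequality gives
$$\gamma_{\sigma b_i,\sqrt\sigma}(\mathbb R^d\setminus G_i)\le\sqrt{M^{-9}\cdot M}=M^{-4}\le k^{-4}.$$
On $\mathcal E$, the sets $G_i$ have no common point. Lemma 4.4 yields $\Pr[\mathcal E]\le M^{-4k}$, a contradiction.

*Step 4: one message covers the rest.* We now have $\gamma(U')\ge1-\delta/2$. Let $\nu$ be $\gamma$ conditioned on $U'$. Put $m'=\lceil2(M+2)/\delta\rceil$ and $\ell_2=\ell_1+\lceil3k\ln m'\rceil$.

By Lemma 4.3, some $m'$ points of $U'$ meet every set $\{f>r'\}$ with $f\in\mathcal P_{\ell_2}$ and $\nu(f>r')\ge\delta/2$. By Lemma 4.2, some $f\in\mathcal P_{\ell_2}$ is at most $r'$ on all these points. This function must satisfy $\nu(f>r')<\delta/2$, and hence $\gamma_{z_0,\tau'}(f>r')\le\delta$. Finally, $\ln m'=O(k\lambda)$, so $h=\ell_2-\ell=O(k^2\lambda)$. ∎

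**Theorem 4.6.** *There are absolute constants $C_0,\varepsilon_0>0$ with the following property. If a deterministic protocol with $M$-bit messages satisfies $c$-MEB validity at depth $R\ge C_0k^3\ln M\ln d$, then*
$$c^2\,k\,\ln M\ \ge\ \varepsilon_0\,d .$$

*Proof.* Since $c\ge1$, we may assume $a^2=k\ln M<\varepsilon_0d$. For small $\varepsilon_0$, this implies that $d$ is large and that $k\le d$.

Given $z\in[-d^2,d^2]^d$, let $x$ be a nearest point of $X$. The message of a client with input $x$ has a function $f$ with $f(q)\le\|q-x\|\le\|q-z\|+\sqrt d/2$. By Markov's inequality, $\gamma_{z,1}(f>2\sqrt d)\le1/2$. By isoperimetry, $P(0,\,2\sqrt d+a,\,1,\,d^2)$ holds.

Apply Lemma 4.5 repeatedly, so that the scale after $j$ steps is $\tau_j=(1+\sigma)^{j/2}$. Stop at the first $J$ with $\tau_J\ge\sqrt d$. Then $J=O(k\ln d)$, so the height stays below $R$ if $C_0$ is large. Moreover, $\sum_{j<J}\tau_j\le3\tau_J/\sigma=O(k\tau_J)$. The parameter $L$ therefore decreases by $O(k\sqrt{\lambda d})=O(d^{3/2})$ in total and remains positive. The final radius is
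$$r=2\sqrt d+a+O(k\tau_J\lambda/a)=O(a\tau_J).$$

Taking $z=0$, we obtain a plausible set $\{f\le r\}$ of $\gamma_{0,\tau_J}$-measure at least $1-\delta\ge0.9$. Two independent samples from $\gamma_{0,\tau_J}$ are at distance at least $\tau_J\sqrt d$ with probability at least $1-8/d$, by Chebyshev's inequality. So the set contains two points at least this far apart. By part 3 of Lemma 4.2, $2(c+1)r\ge\tau_J\sqrt d$. Hence $c=\Omega(\sqrt d/a)$. ∎

## 5 Near-optimal algorithms for hierarchical MEB validity

In this section, we match the lower bound with two protocols. Both split the coordinates into blocks. The first spends resilience on each block, and the second spends communication.

**Theorem 5.1.** *At every depth $R$, the factor $c=1+\sqrt{\lceil d/(k-1)\rceil}$ is achievable with $M=O(d\log(dR))$.*

*Proof.* Split the coordinates into $p=\lceil d/(k-1)\rceil$ blocks of size at most $k-1$. Messages are vectors in $[-d^2,d^2]^d$ whose coordinates are multiples of $\xi=1/(4Rd)$. Clients send their inputs.

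In each block, an aggregator picks a point in the intersection of the convex hulls of all subsets of $n-t$ received vectors, and rounds it. Since $n>kt$, any $k$ of these subsets share a vector. The intersection is therefore nonempty by Helly's theorem.

Let $Q$ be the product, over the blocks, of the convex hulls of the projections of $H$. Then $Q\subseteq B(C^*,\sqrt p\,r^*)$. By induction, an honest node of height $\ell$ computes a point of $Q+[-\ell\xi,\ell\xi]^d$. So the root computes a point within distance $1/4$ of $Q$. If an integer point lies within distance $1/4$ of it, the root outputs that integer point. Otherwise, it outputs the computed point.

If $r^*=0$, the output is the common honest input. Otherwise $r^*\ge1/2$, and $\|y-C^*\|\le\sqrt p\,r^*+1/2\le(1+\sqrt p)\,r^*$. ∎

**Theorem 5.2.** *For $n>2t$ and every integer $1\le p\le d$, the factor $c=3\sqrt p$ is achievable at every depth with $M=O(p\,9^{\lceil d/p\rceil}\log d)$.*

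*Proof.* Split the coordinates into $p$ blocks of size at most $\lceil d/p\rceil$. For a block of size $s$, consider the nonzero vectors $u\in\mathbb Z^s$ with $\|u\|\le\frac32\sqrt s$. The unit cubes around them lie in a ball of radius $2\sqrt s$, so there are at most $(2\sqrt{2\pi e})^s\le9^s$ of them. Rounding a vector of norm $\sqrt s$ shows that every direction is within $30^\circ$ of some such $u$.

A client with input $x$ sends the integers $\langle u,x\rangle$ for all blocks and all $u$. An aggregator takes a median of the received values in each entry. By induction, every value $v_u$ held by an honest node lies between two values of honest clients. Thus $|v_u-\langle u,C^*\rangle|\le r^*\|u\|$.

In each block, the root chooses $y$ to minimize $\max_u|v_u-\langle u,y\rangle|/\|u\|$. Then $|\langle u,y-C^*\rangle|\le2r^*\|u\|$ for all $u$. The error in the block is therefore at most $4r^*/\sqrt3\le3r^*$. Summing squares over the blocks proves the claim. ∎

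Combining these results with Theorem 4.6 gives the following.

**Corollary 5.3.**

1. *Let $k\le d$. Let $M$ and $R$ be polynomial in $d$ and large enough for Theorems 4.6 and 5.1. Then the optimal factor lies between $\Omega\big(\sqrt{d/(k\log d)}\big)$ and $O\big(\sqrt{d/k}\big)$.*
2. *Let $n/t$ be bounded by a constant, and let $c\ge3$. The smallest $M\ge d$ that permits $c$-MEB validity at all depths satisfies $\log M=\Theta(d/c^2+\log d)$.*

## 6 Randomized algorithms

Randomization helps in shallow hierarchies if the inputs are fixed before the coins are drawn. After a public random rotation, all coordinates of all vectors $x-C^*$ with $x\in H$ are $O\big(r^*\sqrt{\log(dn^R)/d}\big)$ with high probability. Coordinate-wise medians then give $c=O(\sqrt{R\log n+\log d})$. We show that some polynomial loss is unavoidable.

In this section, nodes may use public and private coins, and they may know the entire tree. The inputs and the Byzantine nodes are chosen independently of the coins. Byzantine nodes see the public coins, but not the private coins or messages of honest nodes.

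**Theorem 6.1.** *Fix $n\ge3$. There is an $\alpha>0$ such that every randomized protocol whose output is $c$-MEB valid with probability at least $2/3$, for all inputs and adversaries, satisfies*
$$c=\Omega\big((\min\{d,R\}/\log M)^{\alpha}\big).$$
*Both $\alpha$ and the implied constant depend only on $n$.*

*Proof.* We may assume that $t=1$, so $k=n-1$, and that $\min\{d,R\}/\log M$ is large. Let $\omega$ denote the public coins.

An *experiment* $E_v(z,q)$ at a node $v$ takes two points $z,q\in\mathbb R^d$. It randomly chooses inputs, Byzantine nodes and their strategies in the subtree of $v$, keeping $v$ honest. Suppose that $q\sim\gamma_{z,\tau}$, and let $\pi$ be the message of $v$. The experiment has *leakage* $\varepsilon$ at scale $\tau$ if, for every $z$, the law of $(q,\omega,\pi)$ is within total variation distance $\varepsilon$ of the product of the laws of $q$ and $(\omega,\pi)$. Let $\mathrm{Sim}_v(z,\omega)$ be the law of $\pi$ given $\omega$.

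We build experiments in stages $j=0,\dots,J$, at the scales $\tau_j=(k/(k-1))^{j/2}$.

*Stage $0$.* All nodes below $v$ are honest, and all clients receive the point of $X$ nearest to $z$. This works at any height and has leakage $\varepsilon_0=0$.

*Stage $j$.* Let $m=m_j$, and let $v$ lie $h_j=\lceil3k\ln m\rceil$ levels above the nodes of stage $j-1$. Choose a uniform index $i^*\in[m]$. Set $q_{i^*}=q$, and draw the other points $q_i$ independently from $\gamma_{z,\tau_j}$.

Label $v$ with $[m]$. A node whose label has more than $k$ elements splits it into $k+1$ nearly equal parts, and each child receives the label minus a different part. A label of size $k$ is passed on unchanged. As in Lemma 4.2, each node $w$ of stage $j-1$ receives a label $S_w$ of size at most $k$. The size is exactly $k$, since no split produces a smaller label. Put $z_w=\frac1k\sum_{i\in S_w}q_i$.

If $i^*\in S_w$, we run $E_w(z_w,q)$, independently for the different nodes $w$. A node is Byzantine if the label of its parent contains $i^*$ and its own label does not. Each node thus has at most one Byzantine child. A Byzantine node samples a message from $\mathrm{Sim}_w(z_w,\omega)$ for each stage-$(j-1)$ node $w$ in its subtree, and simulates the protocol on these messages. The actual clients below it receive the point of $X$ nearest to $q$.

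*Leakage.* Let $q\sim\gamma_{z,\tau_j}$. Then $q_1,\dots,q_m$ are independent, and they are independent of $i^*$. If $i^*\in S_w$, the law of $q$ given $z_w$ is $\gamma_{z_w,\tau_{j-1}}$. Replacing the messages of all such $w$ by samples from $\mathrm{Sim}_w(z_w,\omega)$ therefore changes the joint law by at most $n^{h_j}\varepsilon_{j-1}$.

After this replacement, $\pi$ is independent of $i^*$ given $\omega$ and $q_1,\dots,q_m$. Since the $q_i$ are independent and $\pi$ has $M$ bits, the mutual informations satisfy $\sum_iI(q_i;\pi\mid\omega)\le M$. By Pinsker's inequality and concavity, the law of $(q,\omega,\pi)$ is now within $\sqrt{M/m}$ of a product law. Passing to the product of the original marginals costs at most a factor of two. Hence
$$\varepsilon_j\le2n^{h_j}\varepsilon_{j-1}+2\sqrt{M/m_j}.$$

Let $\kappa=\lceil6k\ln n\rceil+3$, $m_J=(100n)^2M$ and $m_{j-1}=m_j^{\kappa}$. Induction gives $\varepsilon_j\le3\sqrt{M/m_j}$, so $n\varepsilon_J\le0.03$. Choose the largest $J$ with $1+\sum_jh_j\le\min\{d,R\}$. Then $\kappa^J=\Theta(\min\{d,R\}/\log M)$, and $\tau_J=(\kappa^J)^\alpha$ for $\alpha=\ln(k/(k-1))/(2\ln\kappa)<1/2$.

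*The root.* Let the children of the root be the nodes of stage $J$. Draw $q\sim\gamma_{0,\tau_J}$, and run $E_v(0,q)$ independently at each child $v$. Up to total variation distance $0.03$, the output $y$ is independent of $q$. Thus $\|y-q\|\ge\tau_J\sqrt d/2$ with probability at least $0.97-o(1)$.

At most $n^d$ nodes $w$ run the experiment of stage $0$. Given the secret indices, each of them has $q-z_w\sim\gamma$. With probability $1-o(1)$, all these vectors have norm $O(\sqrt d)$ and $q\in[-d^2,d^2]^d$. In this case, $H\subseteq B(q,O(\sqrt d))$. With positive probability, both events hold and the output is valid. By (1), $c+1=\Omega(\tau_J)$. ∎

In particular, for fixed $n$ and polynomial $M$, every constant factor $c$ fails on trees of depth $O(\log d)$ once $d$ is large. These trees have polynomially many nodes.

## 7 Relations between validity conditions

We now return to a single server. Let $Y$ be the set of representable vectors, where $X\subseteq Y\subseteq\mathbb R^d$ and $|Y|\le2^M$. A validity condition assigns to each nonempty $H\subseteq Y$ a set $\mathcal V(H)$ with $H\subseteq\mathcal V(H)\subseteq Y$. It is *achievable* if some rule $Y^n\to Y$ always returns a point of $\mathcal V(H)$, where $H$ is the set of vectors of the at least $n-t$ honest clients.

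**Definition 7.1 (Composability).** The condition $\mathcal V$ is *composable* if $H'\subseteq\mathcal V(H)$ implies $\mathcal V(H')\subseteq\mathcal V(H)$.

Convex validity, box validity and the hull of any abstract convexity space are composable.

**Theorem 7.2.** *If an achievable, composable validity condition implies $c$-MEB validity, then $c^2k\ln M\ge\varepsilon_0d$.*

*Proof.* Run its rule at every aggregator of a tree. By induction on the height, every honest node computes a point of $\mathcal V(H)$, where $H$ is the set of all honest inputs. This protocol uses $M$-bit messages and satisfies $c$-MEB validity at every depth. The claim follows from Theorem 4.6. ∎

Box validity implies $\sqrt d$-MEB validity [1]. For polynomial precision and a constant fraction of faults, Theorem 7.2 shows that no composable condition improves this factor by more than $O(\sqrt{\log d})$. At the other extreme, every composable condition with a constant factor needs $n=\Omega(td/\log d)$, which is nearly the requirement of convex validity.

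## 8 Conclusion

**Summary.** We showed that hierarchical aggregation has to pay for the dimension in its validity factor, its resilience or the logarithm of its message length. For messages of polynomial length, applying convex validity to blocks of coordinates is optimal up to a factor $O(\sqrt{\log d})$. Randomization does not restore a constant factor. The known dimension-independent guarantees for single servers and complete networks therefore cannot be extended to deep hierarchies with short messages.

**Limitations.** Our lower bounds concern one-way communication through aggregators that have no trusted input. They do not cover interactive protocols, or gossip in which each node can rely on its own data. The constants are not optimized, and the bounds say nothing about hierarchies with only two or three layers. For constant $n$ and polynomial $M$, the trees in Theorem 4.6 have quasi-polynomial size.

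Two quantitative questions remain open. The first is whether $k\log M$ in Theorem 4.6 can be replaced by $k+\log M$. The second is the optimal exponent $\alpha$ for randomized protocols.
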